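# Solving Bounded Leontief Substitution Systems to High Accuracy in Õ(N√n) Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bounded Leontief substitution system with $n$ columns and $N$ nonzero elements. Its data have magnitude at most 1, and its total activity under unit demands is at most a given $\Gamma$. A randomized iterative procedure is given which finds an $\varepsilon$-optimal basis in $\tilde O(N\sqrt n)$ operations of exact real arithmetic and $\tilde O(N)$ storage. The hidden factors are powers of $\log(n\Gamma/\varepsilon)$. In particular, sparse discounted Markov decision problems are solved in $\tilde O(n^{3/2})$ operations, with polylogarithmic dependence on the horizon and the accuracy.

---

Koehler, Whinston and Wright [17] proposed that Leontief substitution systems be solved by matrix iteration, so that sparsity is preserved and no basis inverse is stored. The price of their splits is a convergence rate that depends on the data. With discount factor $\alpha$, the usual bound is $\tilde O(N/(1-\alpha))$ operations. It is natural to ask whether an iterative method can avoid this dependence and still be faster than methods which maintain an inverse.

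The published bounds that are logarithmic in $1/(1-\alpha)$ come from general linear programming; see [14] for a recent account. For $m$ rows they include $\tilde O(mn+m^{2.5})$ [2] and roughly the cost of multiplying two $n$ by $n$ matrices [6]. These are at least quadratic in $m$, however sparse the system may be. Bounds of order $n^{3/2}$ or better are known when each column has only two nonzero elements [9, 15].

In this paper, the bound $\tilde O(N\sqrt n)$ is proved for every bounded Leontief substitution system. Apart from one matrix of order $\tilde O(\sqrt n)$, no inverse is stored. The procedure is randomized and its answer is $\varepsilon$-optimal. Only arithmetic operations are counted, and no claim is made about bit complexity or practical speed.

There are two main ingredients. First, the tableau of a mixed basis has singular values which decay like $1/k$ under every scaling of its rows and columns. Second, a program with such a tableau can be solved to a fixed scaled accuracy with $\tilde O(\sqrt n)$ products by the tableau.

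The work closest to the second ingredient is that of Karmarkar, O'Carroll and Sidford [16], who use low-rank models of a rescaled matrix to solve general matrix games. At the accuracy needed here, their bound is $\tilde O(n^{2/3})$ products. The iteration below combines multiplicative weights [1], an implicit step of Douglas–Rachford type [20], and the width reduction of Christiano et al. [3]. Other borrowed devices are credited where they occur.

## I. Background

A prime denotes transposition, $e$ is a vector of ones, and $X=\operatorname{diag}(x)$. For other vectors, $D_\rho=\operatorname{diag}(\rho)$. The order of positive semidefinite matrices is written $\preceq$.

**Definition 1 (Class K).** A square matrix $L$ with non-positive off-diagonal elements is in class K if $Ly>0$ for some $y\geq0$.

Such a matrix has positive principal minors and a non-negative inverse. Its transpose and its principal submatrices are also in class K [13].

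Consider the program

$$\text{Max } c'x \quad\text{subject to}\quad Ax=b,\quad x\geq0, \tag{1}$$

where $b\geq0$ and $A$ is $m$ by $n$ with $N$ nonzero elements. Each column $A_j$ has exactly one positive element. The elements of $A$ and $c$ are scaled to have magnitude at most 1.

**Definition 2 (Bounded System).** The system is bounded, with bound $\Gamma$, if $\mathcal P=\{x\geq0: Ax=e\}$ is non-empty and $e'x\leq\Gamma$ on $\mathcal P$.

These are the totally Leontief systems of Veinott [23]. Let $J_i$ be the set of columns whose positive element is in row $i$. Let $E_{ij}=1$ if $j\in J_i$, and $E_{ij}=0$ otherwise. A *selection* $J$ takes one column from each $J_i$, and its values are $v_J=(A_J')^{-1}c_J$. A *mixed basis* is a matrix $L=AXE'$ with $x\geq 0$ and $Ex>0$. Its $i$-th column is $\sum_{j\in J_i}x_jA_j$, and $Le=Ax$.

The following facts are standard.

**Lemma 1.** In a bounded system there is a vector $y\geq e$ with $A'y\geq e$ and $e'y\leq\Gamma$. Every mixed basis is in class K, and $(A_J')^{-1}e\leq\Gamma e$ for every selection. Some selection has values $v^*$ with $A'v^*\geq c$, and $v^*\geq v_J$ for all $J$.

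**Proof.** Duality applied to maximizing $e'x$ on $\mathcal P$ gives $y$ with $A'y\geq e$ and $e'y\leq\Gamma$. For $x\in\mathcal P$, the matrix $L=AXE'$ is in class K and $L'y\geq0$. Hence $y\geq0$, and then $A_j'y\geq1$ for $j\in J_i$ gives $y_i\geq1$.

Every mixed basis satisfies $L'y>0$ and so is in class K. Also, $A_J'y\geq e$ gives $(A_J')^{-1}e\leq y$. An optimal basis for $b=e$ is a nondegenerate selection, so its values are dual feasible. Finally, $A_J'v^*\geq c_J$ gives $v^*\geq v_J$. Q.E.D.

An operation is an exact arithmetic operation, square root, comparison, or uniform random draw. The notation $\tilde O$ hides powers of $\log(n\Gamma/\varepsilon)$. "With high probability" means that the failure probability is at most any prescribed power of $\varepsilon/(n\Gamma)$. By repeating columns, $n$ may be assumed larger than any fixed constant.

Two published results are required.

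**Theorem 1 (Cohen et al. [4, 5]).** Let $L$ be $m$ by $m$, with at most $N$ nonzero elements, non-positive off-diagonal elements, $Le>0$, and $\|L\|,\|L^{-1}\|\leq M$. In $N\log^{O(1)}(mM/\eta)$ operations one can construct a linear operator $Z$ such that, with probability at least $1-\eta$,

$$\|Z-L^{-1}\|\leq\eta.$$

Both $Z$ and $Z'$ can be applied within the same number of operations.

To obtain this form, solve the diagonally dominant system $L'y=e$ closely enough that $L'y\geq e/2$. Then $D_yL$ has positive row and column sums, and one additional row and column make it an Eulerian Laplacian. The operator comes from a fixed number of Richardson steps with the sparse factors of [4, Theorem 1.1].

**Theorem 2 (Sampling [21, 22]).** Let $H=H_0+\sum_{j=1}^n\rho_jG_jG_j'$, where $H_0$ is positive diagonal of order $m\le n$ and $\rho\geq0$. Call $\ell_j=\rho_jG_j'H^{-1}G_j$ the leverage of term $j$.

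(i) Retain each term independently with probability $\pi_j\geq\min(1,c_0\ell_j\log(n/\eta))$ and divide it by $\pi_j$, where $c_0$ is an absolute constant. With probability at least $1-\eta$, the resulting matrix satisfies $H/2\preceq\tilde H\preceq2H$.

(ii) With the same probability, all leverages can be estimated within a factor 2 from $O(\log(n/\eta))$ solutions of systems in $H$ and as many products with $G$ and $G'$.

It is also used that matrices of order $k$ can be multiplied and inverted in $O(k^{5/2})$ operations [8]. The main result can now be stated.

**Theorem 3.** Let program (1) be bounded with a given bound $\Gamma$, and let $0<\varepsilon<1$. In $\tilde O(N\sqrt n)$ operations and $\tilde O(N)$ storage one can find, with high probability, a selection $J$ and a vector $v$ such that

$$v^*-\varepsilon e\leq v_J\leq v^*,\qquad |v-v^*|\leq\varepsilon e.$$

Thus, for every $b\geq0$, the basis $A_J$ is feasible and its objective value is within $\varepsilon e'b$ of the optimum.

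## II. Mixed Bases and Their Tableaux

Fix a bounded system and $x>0$ with $Ax>0$. The *tableau* of the mixed basis $L=AXE'$ is $L^{-1}AX$.

Since $Le>0$, there is a Markov chain on the rows which moves from $t$ to $i\neq t$ with probability $-L_{ti}/L_{tt}$ and otherwise stops. Let $C$ be a set of rows and $F$ its complement. For $t,i\in F$, let $\varphi(t,i)$ be the probability that the chain started at $t$ visits $i$ before entering $C$, with $\varphi(i,i)=1$. Put

$$w^j=L_{FF}^{-1}\,x_j(A_j)_F .$$

**Lemma 2.** For $t\in F$:

(i) $|w^j_t|\leq\varphi(t,i)$ if $i\in F$ and $j\in J_i$;

(ii) $\sum_{i\in C}\sum_{j\in J_i}|w^j_t|\leq1$.

**Proof.** (i) By Cramer's rule, $w^j_i$ is a ratio of principal minors of two mixed bases, so it is positive. Also $\sum_{j\in J_i}w^j_i=1$. Hence $0<w_i^j\leq1$.

Let $F_1=F\setminus\{i\}$ and

$$\psi^j=-L_{F_1F_1}^{-1}\,x_j(A_j)_{F_1}\geq0 .$$

The first-step equations of the chain give $\sum_{j\in J_i}\psi^j_t=\varphi(t,i)$. The equations for $w^j$ in the rows $F_1$ give

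$$w^j_t=w^j_i\,\varphi(t,i)-\psi^j_t .$$

Both terms on the right lie between 0 and $\varphi(t,i)$.

(ii) These vectors $w^j$ are non-positive, and their sum is $L_{FF}^{-1}L_{FC}e$. This is at least $-e$ because $L_{FF}e+L_{FC}e>0$. Q.E.D.

Taking $C$ empty shows that the tableau has elements of magnitude at most 1. A random $C$ gives much more. Random terminal sets were used to shorten walks on undirected graphs in [12].

**Theorem 4 (Singular Values).** Let $G=L^{-1}AX$, let $\rho,\sigma\geq0$, and put $\omega=\sqrt{(e'\rho)(e'\sigma)}$. The $l$-th largest singular value of $D_\sigma^{1/2}GD_\rho^{1/2}$ is at most $14\,\omega/l$.

**Proof.** Assume $\omega>0$, fix an integer $k\geq1$, and let $\bar\rho=e'\rho/k$. Place each row $i$ in $C$ independently with probability

$$\pi_i=\min\Big(1,\ \sum_{j\in J_i}\rho_j/\bar\rho\Big).$$

The expected size of $C$ is at most $k$.

Let $G^C$ have columns $w^j$, extended by zeros in the rows $C$, except that columns with $\rho_j>\bar\rho$ are set to zero. There are fewer than $k$ of these. The matrix $L^{-1}$ and the zero extension of $L_{FF}^{-1}$ agree on the columns of $L$ indexed by $F$. Hence $G-G^C$ has rank at most $|C|+k$.

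A row in $F$ has $\pi_i<1$. By Lemma 2, for $t\in F$,

$$\sum_j\rho_j(G^C_{tj})^2\leq\bar\rho\Big(1+\sum_{i\in F}\pi_i\varphi(t,i)\Big).$$

Fix a trajectory from $t$, and list its distinct rows $i_1,i_2,\dots$ in order of first visit. Averaged over $C$, its contribution to the last sum is

$$\sum_h\pi_{i_h}\prod_{g\leq h}(1-\pi_{i_g})\leq1 .$$

The squared Frobenius norm $\Phi$ of $D_\sigma^{1/2}G^CD_\rho^{1/2}$ therefore has mean at most $2\omega^2/k$. Some $C$ thus satisfies $|C|/k+k\Phi/(2\omega^2)\leq2$.

For this $C$, the rank of $G-G^C$ is at most $3k$ and $\Phi\leq4\omega^2/k$. By Weyl's inequality, singular value number $4k$ of the scaled tableau is at most $\sqrt{\Phi/k}\leq2\omega/k$. For $l\geq4$, take $k=\lfloor l/4\rfloor\geq l/7$. For $l\leq3$, use the fact that the scaled tableau has Frobenius norm at most $\omega$. Q.E.D.

**Definition 3 (Compressible Matrix).** An $m$ by $n$ matrix $G$ with $m\leq n$ is compressible if its elements have magnitude at most 2 and, for all $\rho,\sigma\geq0$,

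$$\Delta(\rho,\sigma):=\log\det(I+D_\sigma GD_\rho G')\leq24\,(e'\rho+e'\sigma). \tag{2}$$

**Corollary 1.** A matrix whose elements are within $1/n$ of those of the tableau is compressible.

**Proof.** The perturbation changes each singular value in Theorem 4 by at most $\omega/n$. Hence

$$\Delta\leq\sum_{l\geq1}\log\big(1+(15\omega/l)^2\big)\leq\int_0^\infty\log\big(1+(15\omega/t)^2\big)\,dt=15\pi\omega ,$$

and $2\omega\leq e'\rho+e'\sigma$. Q.E.D.

## III. The Iteration and Its Convergence Speed

Let $G$ be compressible, and consider

$$\text{Min } d'z\quad\text{subject to}\quad Gz=h,\quad z\geq0. \tag{3}$$

For arbitrary $z$ and $u$, write $f=d-G'u$ and $r=Gz-h$. Throughout this section, assume that (3) has an optimal primal and dual solution with

$$\|z^*\|_1+\|u^*\|_1+\|f^*\|_1\leq2000\,n. \tag{4}$$

Substitution and complementary slackness give, for all $z$ and $u$,

$$d'z-h'u=z'f+u'r=f^{*\prime}z+z^{*\prime}f+u^{*\prime}r. \tag{5}$$

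The parameters are

$$\lambda=\lceil\sqrt n\,\rceil,\qquad \delta=1/1000,\qquad \Lambda=9(\log n)^2,$$

and a number $\kappa\geq1000$, a sufficiently large constant multiple of $\log n$.

An index $\nu$ is either a row $i$ or a column $j$. Each index carries two *weights* $p_\nu,q_\nu$ and a *ceiling* $a_\nu$. The weights of a column are prices on $f_j\geq0$ and $z_j\geq0$. Those of a row are prices on $r_i\geq0$ and $r_i\leq0$. A column is *exceptional* if $a_j\geq\lambda$. All other indices are *ordinary*.

**Step 1 (Initialization).** Set all weights to 1 and all ceilings to 4.

**Step 2 (Implicit Point).** Define the scales

$$\sigma_i=a_i/\lambda,\qquad 
\rho_j=\begin{cases}a_j/\lambda& j\text{ ordinary},\\ \max(p_j,\lambda)/\max(q_j,\lambda)& j\text{ exceptional}.\end{cases}$$

Put $u^0_i=p_i-q_i$ and

$$(z^0_j,f^0_j)=\begin{cases}(p_j,0)&p_j>\lambda\geq q_j,\\(0,q_j)&q_j>\lambda\geq p_j,\\(p_j,q_j)&\text{otherwise}.\end{cases}$$

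Solve the linear equations

$$z=z^0-D_\rho(f-f^0),\qquad u=u^0-D_\sigma r. \tag{6}$$

Put $g_j=f_j-f^0_j$, $g_i=r_i$, and

$$Q_j=z^0_jf^0_j+\rho_jg_j^2,\qquad Q_i=\sigma_ig_i^2,\qquad Q=\lambda^2+\sum_\nu Q_\nu .$$

**Step 3 (Boost).** If some ordinary index has $g_\nu^2>20\kappa Q$, choose one, set $a_\nu=\lambda/\kappa$, and return to Step 2.

**Step 4 (Reweighting).** Put $\tau=\lambda^2/(\kappa Q)$. Let $\theta_j=1$ if $p_j\leq q_j$, and $\theta_j=0$ otherwise. Assign to $p_j,q_j,p_i,q_i$ the respective *losses*

$$f_j-8\theta_j,\qquad z_j-8(1-\theta_j),\qquad r_i,\qquad -r_i .$$

Divide each weight by $1+\zeta$, where $\zeta$ is $\tau/\lambda$ times its loss.

**Step 5 (Reset).** Wherever $\max(p_\nu,q_\nu)>a_\nu$, double $a_\nu$ and set $p_\nu=q_\nu=1$.

**Step 6 (Termination).** Let $T$ be the sum of all values of $\tau$ so far. If $T<\lambda\Lambda/\delta$, return to Step 2. Otherwise return the $\tau$-weighted averages $\bar z,\bar u,\bar\theta$ of the vectors used in Step 4.

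A boost raises a ceiling, since $Q_\nu\leq Q$ forces $a_\nu/\lambda<1/(20\kappa)$. Thus ceilings never fall, and no weight exceeds its ceiling in Step 2.

Eliminating $z$ from (6) leaves a system for $u$ with matrix

$$H=D_\sigma^{-1}+GD_\rho G'. \tag{7}$$

By (4), the elements of $d$ and $h$ are $O(n)$. While the ceilings are at most $n^2$, the scales lie in $[n^{-2},n^2]$ and all quantities in Step 2 are bounded by a fixed power of $n$.

An error $n^{-c}$ in $u$ is permitted, with $c$ a large constant. The vectors $f,z,r$ are then computed from $u$, so only the second equation of (6) is inexact. The constant is chosen so that this error contributes at most 1 to $u'r$, and so that $g$ and $Q$ are within 1 of their exact values.

**Lemma 3.** Suppose the ceilings are at most $n^2$. Let $W$ and $W^+$ be the sum of all weights before and after Step 4. Then every $\zeta\geq-1/5$, and

$$\tau(d'z-h'u)+\lambda(W^+-W)\leq\tau\Big(66n-\tfrac12(Q-\lambda^2)\Big). \tag{8}$$

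Moreover, Step 4 changes the vector of $\log\rho_j$ over exceptional columns by $O(1)$ in Euclidean norm.

**Proof.** Note that $\tau\leq1/\kappa$ and $\tau Q=\lambda^2/\kappa$. By Step 3, an ordinary index has $\tau|g_\nu|/\lambda\leq\sqrt{20/\kappa}<0.15$. For $\zeta\geq-1/5$,

$$\frac1{1+\zeta}\leq1-\zeta+2\zeta^2,\qquad \frac1{1+\zeta}\leq1+\tfrac54\max(-\zeta,0).$$

By (5), the left side of (8) is a sum of contributions from the indices. These are bounded separately, with subscripts omitted.

(i) *A row.* Here $|\zeta|<0.15$. Apart from the solution error, $ur=(p-q)r-Q_i$. The contribution is therefore at most

$$-\tau Q_i+2\tau^2(p+q)r^2/\lambda\leq-\tau Q_i+4\tau^2Q_i\leq-\tau Q_i/2 .$$

(ii) *A column with $(z^0,f^0)=(p,q)$.* Either $p,q\leq\lambda$ and $p/\lambda\leq\rho\leq1$, or else $p,q>\lambda$, $\rho=p/q$ and $Q\geq pq\geq\lambda\max(p,q)$. In both cases

$$\tau p/\lambda\leq\min(1,\rho)/\kappa,\qquad \tau q/\lambda\leq\min(1,1/\rho)/\kappa. \tag{9}$$

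Also $\tau\rho\leq1/\kappa$, and $\tau/\rho\leq1/\kappa$ if the column is exceptional. Since $\tau\rho g^2\leq\lambda^2/\kappa$, it follows that $\tau\rho|g|/\lambda\leq1/\kappa$, and that $\tau|g|/\lambda\leq1/\kappa$ for an exceptional column. As $f=q+g$ and $z=p-\rho g$, both weights have $|\zeta|\leq1/5$.

The squared losses are at most $3(q^2+g^2+64)$ and $3(p^2+\rho^2g^2+64)$. By (9),

$$\lambda(p\zeta_p^2+q\zeta_q^2)\leq(6\tau/\kappa)(Q_j+64). \tag{10}$$

Now $zf=pf+qz-Q_j$, while the losses weighted by $p$ and $q$ sum to $pf+qz-8\min(p,q)$. Since $8\min(p,q)\leq64+pq/4$, the contribution is at most

$$\tau\big(8\min(p,q)-Q_j+(12/\kappa)(Q_j+64)\big)\leq\tau(65-Q_j/2).$$

(iii) *A column with $p>\lambda\geq q$.* Here $\rho=p/\lambda>1$, $\theta=0$, $f=g$ and $zf=pg-Q_j$. The weight $p$ has $|\zeta_p|\leq\tau\sqrt Q/\lambda\leq1/\kappa$ and $\lambda p\zeta_p^2=\tau^2Q_j$. The negative of the loss of $q$ is

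$$\rho g-(p-8)\leq\frac{(\rho g)^2}{4(p-8)}\leq\frac{Q_j}{3\lambda},$$

because $p\geq32$. Hence $-\zeta_q\leq\tau Q_j/(3\lambda^2)\leq1/\kappa$. The contribution is at most

$$\tau Q_j(-1+2\tau+5/12)\leq-\tau Q_j/2 .$$

(iv) *A column with $q>\lambda\geq p$.* This is case (iii) after exchanging $z$ with $f$ and $p$ with $q$, and replacing $(\rho,g)$ by $(1/\rho,-\rho g)$. The exchange preserves $Q_j$.

Summing gives (8).

For the last assertion, first consider a weight $w$ in case (ii), or the larger weight in case (iii) or (iv). The number $\log\max(w,\lambda)$ changes by at most $2|\zeta|$, and only if $w\geq4\lambda/5$. In that event (10) and its analogue in (iii) give $\zeta^2\leq2\tau(Q_j+64)/\lambda^2$. These bounds sum to $O(1)$. For the smaller weight in (iii) or (iv), the change is at most $\tau Q_j/\lambda^2$, and these changes sum to at most 1. Q.E.D.

**Theorem 5.** If $G$ is compressible and (4) holds, the procedure executes Step 2 only $\tilde O(\sqrt n)$ times. Its output satisfies

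$$|\bar r|\leq\delta e,\qquad \bar z\geq8(e-\bar\theta)-\delta e,\qquad \bar f\geq8\bar\theta-\delta e,\qquad d'\bar z-h'\bar u\leq67n. \tag{11}$$

Throughout, the ceilings are at most $n^2$, their sum is $\tilde O(n)$, and $\tilde O(\sqrt n)$ columns are exceptional.

**Proof.**

(i) *Ceilings and reweightings.* Suppose the ceilings have been at most $n^2/2$ up to some execution of Step 4. They are then at most $n^2$ after the next Step 5.

Since $1/(1+\zeta)\geq\exp(-\zeta)$, the values $\zeta$ of one weight between consecutive resets sum to at least $-\log(2n^2)$. Counting the current one, there are at most $\log_2n^2$ such intervals. Every weight therefore satisfies

$$\sum\tau\cdot(\text{loss})\geq-\lambda\Lambda . \tag{12}$$

By (4) and (5), it follows that

$$\sum\tau(d'z-h'u)\geq-2000\,n\lambda\Lambda .$$

Let $U$ be the total increase of ceilings in Step 5. Resetting index $\nu$ lowers $W$ by at least $a_\nu-2\geq a_\nu/2$, where $a_\nu$ is the old ceiling. Initially $W\leq4n$. Summing (8) gives

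$$\sum\tau(d'z-h'u)+\tfrac12\lambda U+\tfrac12\sum\tau(Q-\lambda^2)\leq66nT+4\lambda n. \tag{13}$$

Since $T\leq\lambda\Lambda/\delta+1$, it follows that $U=O(n\Lambda)$ and $\sum\tau Q=O(n\lambda\Lambda)$. Each ceiling is at most $4+\lambda+U\leq n^2/2$, even after further boosts. The supposition thus persists by induction.

Each execution of Step 4 adds $\lambda^2/\kappa$ to $\sum\tau Q$. The number $n_4$ of executions is therefore $O(\kappa\lambda\Lambda)$. A column becomes exceptional only through a reset which adds at least $\lambda/2$ to $U$. Hence there are $\tilde O(\sqrt n)$ exceptional columns.

(ii) *Boosts.* Let

$$\mathcal C=\operatorname{diag}(\rho,\sigma),\qquad \mathcal G=\begin{pmatrix}0&-G'\\G&0\end{pmatrix}.$$

Equations (6) have the form $(I+\mathcal G\mathcal C)g=g^0$, where a boost leaves $g^0$ unchanged. Also $\log\det(I+\mathcal G\mathcal C)=\Delta(\rho,\sigma)$.

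Let $R_\nu$ be the derivative of $\Delta$ with respect to scale $\nu$. By the rank-one update formulas, raising that scale by $t$ raises $\Delta$ by $\log(1+tR_\nu)$ and divides $g_\nu$ by $1+tR_\nu$. Explicitly,

$$R_j=\big[G'(D_\sigma^{-1}+GD_\rho G')^{-1}G\big]_{jj},\qquad R_i=\big[G(D_\rho^{-1}+G'D_\sigma G)^{-1}G'\big]_{ii}.$$

Thus $R_j$ is nonincreasing in $\rho$, and $R_i$ is nondecreasing in $\rho$. Since $R_j\leq4n^3$, changing one $\rho_j$ within $[0,2n^2]$ changes $\Delta$ by $O(\log n)$.

Call a boost *strong* if $tR_\nu\geq1$. Any other boost retains at least half of $g_\nu$ and gives it scale $1/\kappa$. Allowing for the solution error, it multiplies $Q$ by at least 4. As $Q$ is polynomially bounded, only $O(\log n)$ such boosts occur in succession. If $n_b$ boosts have occurred, of which $n_s$ were strong, then

$$n_b\leq c_1\log n\,(n_s+n_4+1), \tag{14}$$

with $c_1$ independent of $\kappa$.

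Let $\Delta_0$ and $\Delta_1$ be the values of $\Delta$ when all exceptional scales are replaced by 0 and by $n^2$, respectively. By the monotonicity just noted, a strong column boost raises $\Delta_0$ by at least $\log2$, and a strong row boost raises $\Delta_1$ by at least $\log2$.

The quantity $\Delta_1$ never falls. The quantity $\Delta_0$ falls only when a column becomes exceptional, and then by $O(\log n)$. By (2),

$$\Delta_0\leq24\Big(\frac{8n+U}{\lambda}+\frac{n_b}{\kappa}\Big),\qquad \Delta_1\leq\Delta_0+\tilde O(\sqrt n).$$

Hence $n_s\leq70n_b/\kappa+\tilde O(\sqrt n)$. Choose $\kappa\geq140c_1\log n$. Then (14) gives $n_b=\tilde O(\sqrt n)$ at every stage. The procedure therefore terminates, and the ceilings sum to at most $8n+U+n_b\lambda/\kappa=\tilde O(n)$.

(iii) *Accuracy.* Divide (12) and (13) by the final value of $T$. This gives (11). Q.E.D.

## IV. Computational Aspects

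It remains to solve the systems (7) cheaply and to combine the iteration with a scaling scheme.

The first task uses several known devices. These are sampling with concealed random choices [18], a determinant bound for online sampling [7], two-level preconditioning [10], self-correcting preconditioners [11, 24], and delayed updates [6, 19].

**Theorem 6.** Under the hypotheses of Theorem 5, the procedure can be carried out, with high probability, using $\tilde O(\sqrt n)$ products with $G$ and $G'$, $\tilde O(n^{3/2})$ other operations, and $\tilde O(n)$ storage.

**Proof.** Consider first an ideal process. Each request to solve a system in $H$ is answered by the exact solution plus independent noise, uniform on a cube of side $n^{-c}$ with $c$ large. Theorem 5 applies to this process. Parts (i) to (iv) construct a solver which runs alongside it, and part (v) substitutes the solver's answers.

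(i) *Sampling.* Between consecutive systems insert $O(\log n)$ others by geometric interpolation, so that each scale changes by a factor of at most 2 at a time. Reach the first system in the same way from $\rho=n^{-5}e$, where all leverages are below $1/n$. From one system to the next, a leverage $\ell_j=\rho_jR_j$ changes by a factor of at most 4.

At each system, estimate the leverages by Theorem 2(ii). The noise causes an additive error of at most $1/n$. For an ordinary column, let $\pi_j$ be the largest value so far of

$$\min\big(1,\ c_2(\text{estimate of }\ell_j+1/n)\log(n/\eta)\big).$$

Here $c_2$ is a large constant, $\eta$ is the permitted failure probability, and the initial estimate is zero. For an exceptional column put $\pi_j=1$. These probabilities are valid for the next system.

Draw independent uniform numbers $\xi_j\in[0,1]$ once, and let $S=\{j:\xi_j\leq\pi_j\}$. The set $S$ only grows. The ideal process is independent of $\xi$, so with high probability every system satisfies

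$$H/2\preceq\tilde H:=D_\sigma^{-1}+G_SD^{-1}G_S'\preceq2H,\qquad D=\operatorname{diag}(\pi_j/\rho_j)_{j\in S}.$$

By the Woodbury identity, a system in $\tilde H$ reduces to one in

$$B=D+G_S'D_\sigma G_S .$$

All these matrices and their inverses have polynomially bounded norms. Richardson iteration preconditioned by $\tilde H$ thus solves a system in $H$ by $\tilde O(1)$ accurate solutions in $B$.

(ii) *Size of the sample.* For each $j$, mark a system at which $\ell_j$ is largest among those where $j$ is ordinary. Modify the sequence of scales by doubling $\rho_j$ from its marked system onward, and by setting exceptional scales to zero.

The modified $\rho$ is at most twice the true one. The doubling for $j$ therefore raises the modified $\Delta$ by at least $\log(1+\ell_j/2)\geq\ell_j/3$. The modified $\Delta$ falls only by $O(\log n)$ per exceptional column. By (2) and Theorem 5, it ends at $\tilde O(\sqrt n)$.

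Hence the marked leverages sum to $\tilde O(\sqrt n)$, and so do the final $\pi_j$. With high probability, $|S|\leq k$ for some $k=\tilde O(\sqrt n)$ with $k\leq n$.

(iii) *The small system.* The diagonal elements of $D$ lie in $[n^{-3},n^5]$. Write $B=D_1+Y$, where

$$D_1=D-n^{-4}I,\qquad Y=n^{-4}I+G_S'D_\sigma G_S .$$

The matrix $Y$ is not formed. A product with it costs one product with $G$ and one with $G'$. Store instead a positive definite matrix $\hat Y$, a diagonal matrix $\hat D$, and the inverse of $\hat B=\hat D+\hat Y$. Part (iv) keeps $\hat D$ within a constant factor $c_3\geq15$ of $D_1$. When $S$ grows, border $\hat Y$ with zeros and a diagonal 1.

Call $w\neq0$ a *witness* if $w'Bw/w'\hat Bw$ lies outside $[1/c_3,c_3]$. Then $w'Yw/w'\hat Yw$ lies outside this interval on the same side.

To solve a system in $B$, let $t$ be the current residual, and form $w=\hat B^{-1}t$ and $w_1=\hat B^{-1}Bw$. If neither is a witness, add $w/c_3$ to the solution. In coordinates where $\hat B=I$,

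$$t'Bt\geq\|t\|^2/c_3,\qquad \|Bt\|^4\leq(t'Bt)(w_1'Bw_1)\leq c_3(t'Bt)\|Bt\|^2 .$$

Consequently $\|t-Bt/c_3\|^2\leq(1-c_3^{-2})\|t\|^2$.

If a witness $w$ is found, make a correction and restart the solution. When its quotient is large, add $Yww'Y/(w'Yw)$ to $\hat Y$. When its quotient is small, add $ww'/(w'Yw)$ to $\hat Y^{-1}$. Either is a rank-one change of $\hat Y$ and costs $O(k^2)$.

To count the corrections, use

$$\Psi=\log\det\tfrac12(Y+\hat Y)-\tfrac12\log\det Y-\tfrac12\log\det\hat Y\geq0 .$$

In the first correction, the added rank-one matrix is $\preceq Y$, so $\det(Y+\hat Y)$ at most doubles. By the Cauchy–Schwarz inequality, $\det\hat Y$ is multiplied by at least $1+w'Yw/w'\hat Yw\geq16$. Hence $\Psi$ falls by at least $\log2$. The same argument covers the second correction, because $\Psi$ is unchanged when both matrices are inverted.

During the first $n^2$ corrections, $\hat Y$ and $\hat Y^{-1}$ have polynomially bounded norms. A bordering therefore changes each log-determinant by $O(\log n)$. An increase of $\sigma$ raises $\Psi$ by at most the increase of $\log\det Y$. These increases total $O(k\log n)$, since $\log\det Y$ is $O(k\log n)$ and falls only at borderings.

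There are thus $O(k\log n)$ corrections in all. Each attempt at a solution takes $\tilde O(1)$ iterations.

(iv) *The diagonal.* For an ordinary member of $S$, both $\rho_j$ and $\pi_j$ are nondecreasing. Hence $O(\log n)$ individual refreshes keep its element of $\hat D$ within a factor 2. Refresh an exceptional element individually when its column becomes exceptional and at its resets, including the associated intermediate systems. All of this costs $\tilde O(k^3)$.

The remaining changes come from Step 4. After each execution whose number is divisible by $2^l$, refresh those exceptional elements for which $\log\rho_j$ had total variation at least $1/\log n$ in the last $2^l$ executions, resets excluded. By Lemma 3 and the triangle inequality, there are $O(4^l\log^2n)$ of them.

The time since any refresh is a union of $O(\log n)$ dyadic intervals, each with variation below $1/\log n$. Thus $\hat D$ stays within a constant factor of $D_1$.

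By the Woodbury identity and block multiplication, changing $s$ diagonal elements costs $O((k/s)^2s^{5/2})=O(k^2\sqrt s)$. Level $l$ therefore costs $\tilde O(2^lk^2)$ once in $2^l$ executions. The total is $\tilde O(\sqrt n\,k^2)=\tilde O(n^{3/2})$.

(v) *Removing the ideal process.* The actual process uses the solver's answer plus noise of the same kind, in the leverage estimates as well as in Step 2. Run the solver to error $\eta n^{-c-1}$ in each coordinate. Given the same history, the actual and ideal answers then have total variation distance at most $\eta$.

The two processes can therefore be coupled to agree throughout, except with probability $\eta$ per request plus the failure probabilities above. Take $\eta$ to be a sufficiently high power of $\varepsilon/(n\Gamma)$.

In total there are $\tilde O(\sqrt n)$ inner iterations. Each uses $O(1)$ products and $O(n+k^2)$ other operations. The storage is $\tilde O(n+k^2)=\tilde O(n)$. Q.E.D.

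The scaling scheme is now described. For a given objective, let $s=A'v^*-c\geq0$ be the optimal reduced costs. They appear only in the analysis.

**Definition 4 (Centered Pair).** A pair $x>0$, $\mu>0$ is centered if

(a) $|Ax-e|\leq e/2$;

(b) $s'x\leq280\,n\mu$;

(c) $\sum_jx^\circ_j/x_j\leq20\,(70n+s'x^\circ/\mu)$ for every $x^\circ\in\mathcal P$.

**Lemma 4.** Let $(x,\mu)$ be centered, with $1/\mu$ and the objective coefficients bounded by a power of $n\Gamma/\varepsilon$. In $\tilde O(N\sqrt n)$ operations and $\tilde O(N)$ storage one can find, with high probability, a vector $x^+>0$ satisfying (a), (b) and (c) with 280 and 20 replaced by 140 and 10. In particular, $(x^+,\mu/2)$ and $(x^+,2\mu)$ are both centered.

**Proof.**

(i) *The scaled program.* Let $L=AXE'$. By (a), $L^{-1}e\leq2e$ and $e'x\leq y'Ax\leq2\Gamma$. Apply Theorem 1, with $\eta$ a sufficiently high power of $\varepsilon/(n\Gamma)$. Put

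$$v=Z'EXc,\qquad G=ZAX,\qquad h=Ze,\qquad d=X(A'v-c)/\mu .$$

The operator $Z$ is nonsingular, and $G$ is compressible by Corollary 1. Program (3) is equivalent to maximizing $c'Xz$ over $Xz\in\mathcal P$. If $x^*$ is optimal in $\mathcal P$, an optimal solution of (3) is

$$z^*=X^{-1}x^*,\qquad f^*=Xs/\mu,\qquad u^*=-Ef^*+(L-Z^{-1})'v^*/\mu .$$

By (b) and (c), the three norms in (4) are at most $1400n$, $280n+1$ and $280n$. Hence (4) holds. A product with $G$ or $G'$ costs $\tilde O(N)$, so Theorems 5 and 6 give (11) within the stated bounds.

Each of the three terms on the right of (5), evaluated at the averages, is at least $-\delta$ times the corresponding norm in (4). Therefore

$$f^{*\prime}\bar z\leq70n,\qquad z^{*\prime}\bar f\leq70n. \tag{15}$$

(ii) *The new point.* Put

$$z^+=\tfrac89\big(\bar z+E'(e/8-\bar r)\big),\qquad x^+=Xz^+ .$$

Then

$$Ax^+-e=\tfrac19(Ax-e)+\tfrac89(Z^{-1}-L)\bar r,$$

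which gives (a). By (15),

$$s'x^+/\mu=f^{*\prime}z^+\leq70n+\tfrac14\cdot280n=140n .$$

By (11), every $z^+_j\geq1/10$. If $\bar\theta_j\leq1/4$, then $z^+_j\geq5$. Otherwise $\bar f_j+\delta\geq2$. Since $\bar f_j+\delta\geq0$ always, in both cases

$$1/z^+_j\leq\tfrac15+5(\bar f_j+\delta)\leq\tfrac14+5\bar f_j .$$

Let $x^\circ\in\mathcal P$ and $z^\circ=X^{-1}x^\circ$. From $Gz^\circ=Gz^*$ and (15),

$$z^{\circ\prime}\bar f=z^{*\prime}\bar f+z^{\circ\prime}f^*\leq70n+s'x^\circ/\mu .$$

Together with (c), this gives

$$\sum_j\frac{x^\circ_j}{x^+_j}\leq\tfrac14e'z^\circ+5z^{\circ\prime}\bar f\leq10\,(70n+s'x^\circ/\mu).$$

Q.E.D.

**Proof of Theorem 3.**

(i) *Initial pair.* Append the $m$ unit columns, each with objective coefficient $-(\Gamma+1)$, and let $n$ denote the new number of columns. Since $y\geq e$, the bound $\Gamma$ remains valid. Since $|v^*|\leq\Gamma e$, the vector $v^*$ is unchanged and the new columns have reduced cost at least 1.

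Set $x_j=1$ on the new columns and $x_j=1/(2n)$ on the others. Then (a) holds. Whenever (a) holds, the point $\hat x=XE'L^{-1}e$ belongs to $\mathcal P$ and satisfies

$$\tfrac23x\leq\hat x\leq2x. \tag{16}$$

Use at first the auxiliary objective $c^0_j=-1/x_j$, which is then held fixed. For this objective, $s'x^\circ$ equals $\sum_jx^\circ_j/x_j$ minus the minimum of that sum over $\mathcal P$. By (16), the minimum lies in $[0,2n]$, and $s'x\leq\frac32s'\hat x\leq3n$. Thus $(x,1)$ is centered.

(ii) *Change of objective.* Apply Lemma 4 repeatedly, doubling $\mu$, until $\mu\geq2\Gamma(2n+\Gamma+1)$. Then apply it once more. For either objective, $s'x^\circ\leq\mu$ on $\mathcal P$. The new $x$ therefore satisfies

$$\sum_jx^\circ_j/x_j\leq10(70n+1)\qquad(x^\circ\in\mathcal P).$$

By (16), $s'x\leq\frac32\mu$ for the true objective. Hence $(x,\mu)$ is centered for the true objective.

(iii) *Reduction of the gap.* Apply Lemma 4 repeatedly, halving $\mu$, until $\mu\leq\varepsilon/(560n^2\Gamma)$. Parts (ii) and (iii) use $O(\log(n\Gamma/\varepsilon))$ applications.

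(iv) *Choice of basis.* In each $J_i$, choose the column with the largest $x_j$. By (a), it has $x_j\geq1/(2n)$. By (b), $s_j\leq560n^2\mu\leq\varepsilon/\Gamma<1$, so it is an original column. Lemma 1 gives

$$0\leq v^*-v_J=(A_J')^{-1}s_J\leq\varepsilon e .$$

Finally, $v^*-(L')^{-1}EXc=(L')^{-1}EXs$ has elements between 0 and $2s'x\leq\varepsilon/2$. One more use of Theorem 1 yields $v$. Q.E.D.

## V. Applications

In a discounted Markov or semi-Markov decision problem, the column for an action in state $i$ is the $i$-th unit vector minus the discounted transition probabilities. If every discount factor is at most $\alpha<1$, then $A'e\geq(1-\alpha)e$. The system is therefore bounded with $\Gamma=m/(1-\alpha)$.

**Corollary 2.** Consider such a problem with $n$ state-action pairs, $N$ nonzero elements in $A$, and rewards of magnitude at most 1. With high probability, a stationary deterministic policy which is $\varepsilon$-optimal from every state can be found in

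$$N\sqrt n\,\log^{O(1)}\frac{n}{(1-\alpha)\varepsilon}$$

operations.

Suppose that the numbers of actions per state and successors per action are bounded, and that $1/\varepsilon$ is polynomial in $m$. This bound then improves on both value iteration and the general methods cited above for every polynomial horizon $1/(1-\alpha)\geq m^{1/2+\beta}$, with $\beta>0$ fixed.

Theorem 3 does not require substochastic columns or knowledge of a scaling that makes them so. It therefore covers input-output models in which every selection is productive, given a bound $\Gamma$.

The theorem makes no claim about general unbounded Leontief systems. One common unbounded case does reduce to it.

**Corollary 3.** Consider an undiscounted minimum-cost problem with substochastic transitions, costs in $[1/M,1]$, and optimal expected costs at most a given $M\geq1$. Policies that never terminate are allowed. With high probability, an $\varepsilon$-optimal policy can be found in $N\sqrt n\log^{O(1)}(nM/\varepsilon)$ operations, where $N$ counts the actions and nonzero transitions.

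**Proof.** Let $t_0=M(M+1)$ and $\eta=\varepsilon/(4t_0(M+1))$. Use Corollary 2 with discount factor $1-\eta$ and accuracy $\varepsilon/2$. Let the resulting policy have transition matrix $P$, discounted costs $w$, and discounted lifetimes $t$.

Discounting lowers optimal costs, so $w\leq(M+1)e$ and $t\leq t_0e$. Hence

$$(I-P)t=e-\eta Pt\geq e/2 .$$

Thus $I-P$ is in class K and $(I-P)^{-1}e\leq2t_0e$. The undiscounted costs exceed $w$ by $\eta(I-P)^{-1}Pw\leq\varepsilon e/2$. Q.E.D.

## VI. Example

The decay in Theorem 4 cannot be improved beyond its constant. Arrange $m$ states on a cycle. Give each state two actions, one moving left and one moving right, with discount factor $\alpha$. With $P$ the cyclic shift,

$$A=(\,I-\alpha P,\ \ I-\alpha P'\,).$$

The point with all $x_j=1/(2(1-\alpha))$ lies in $\mathcal P$. Its tableau is

$$G=(2I-\alpha P-\alpha P')^{-1}A .$$

The Fourier vectors diagonalize $GG'$. At frequency $\phi=2\pi k/m$, with $1\leq k<m$, the eigenvalue is

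$$\frac{1-2\alpha\cos\phi+\alpha^2}{2(1-\alpha\cos\phi)^2}\ \longrightarrow\ \frac1{2\sin^2(\pi k/m)}\qquad(\alpha\to1).$$

With unit scales, $\omega=\sqrt2\,m$. For every $l<m$, the $l$-th singular value is therefore at least $\omega/(2\pi l)$ in the limit, against the upper bound $14\,\omega/l$.
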